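# The sharpest quantum front and the zeros of the transmission amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free fermions released from a step initial condition are sent through a finite, time-independent device between two homogeneous leads. The device is arbitrary, except that it creates no spectrum outside the band of the leads. It is proved that, at all times, the rightmost particle occupies a given site of the outgoing lead with probability at most $C[(1+Z)/x]^{1/3}$. Here $x$ is the distance from the step, $Z$ is the number of transmission zeros in the upper half of the energy plane, and $C$ is an absolute constant. If only one path joins the leads then $Z=0$, so no such device improves on the order $x^{1/3}$ of the width of the homogeneous front. With at most $K$ sites off a shortest path, $1\le K\le x$, the smallest attainable width is of exact order $(x/K)^{1/3}$, and a single loop suffices to attain it.

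---

The full counting statistics (FCS) of a non-interacting conductor is governed at long times by its transmission probability [1,2]. The first particles to cross the conductor carry different information. They form a front whose shape also depends on the phase of the transmission amplitude, and whose width limits how precisely their arrival can be predicted.

The basic example is a homogeneous hopping chain with one half initially filled. Its front moves ballistically [3] and has an edge region of width $t^{1/3}$ [4]. Eisler and Rácz [5] showed that the FCS in this region is that of the largest eigenvalues of the Gaussian unitary ensemble. In particular, the rightmost particle follows the Tracy–Widom law [6]. They traced the subdiffusive spreading to the cubic term of the dispersion and asked how universal it is. The Airy kernel has since been found for other initial states [7] and in interacting chains [8,9], although interactions empty the $t^{1/3}$ edge of the pure XXZ domain wall [9]. Other edge exponents arise from longer-range hopping tuned to a multicritical point [10,11], or from special initial states in the continuum [12].

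These results concern particular Hamiltonians. They leave open whether the spreading can be removed by designing the couplings for the distance to be covered. There are reasons to try. Engineered nearest-neighbour couplings transfer a single particle perfectly between the ends of a closed chain [13], and they strongly reduce the stationary noise of an open one [14]. A lower bound on that noise, valid for all chains, was recently obtained in [15]. Exact determinants are also known for the time-dependent FCS across defects [16,17]. We are not aware, however, of a bound on the width of the front that is uniform over devices.

Here we obtain such a bound, together with a matching construction. We consider finite devices between homogeneous leads, with no spectrum outside the band, and observe the particles in the outgoing lead. The main result is an inequality between the density at a site and the mean number of particles beyond it. If the leads are joined by a single path, the inequality and its proof show that three exponents of the homogeneous front cannot be improved: $1/3$ for the width, $2/3$ for the extent of the first $k$ particles, and $3/2$ for the forward tail. A front that is sharper in order of magnitude requires interference between paths, and we determine, up to constants, how many additional sites this costs.

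The Hamiltonian is
$$\hat H=\sum_{m,m'}h_{mm'}\,c_m^\dagger c_{m'} .$$
The left lead consists of the sites $m\le0$ and the right lead of the sites $x\ge L$, both with hopping $-1/2$. The *device* is a finite set $D$ consisting of the end sites $0$ and $L$ and any number of further sites. On $D$, the matrix $h$ is an arbitrary Hermitian matrix $h_D$, whose nonzero entries define a graph. We take $L\ge1$ to be the length of a shortest path between the leads, so that the label $x$ is the distance from site $0$. The device has $K=|D|-L-1$ *extra sites*. Our standing assumption is
$$\|h\|\le1, \tag{1}$$
which says that the spectrum remains the band $[-1,1]$. Some such restriction is necessary, since a perfect transfer chain with very large couplings would move a particle from $0$ to $L$ almost instantly. The model of [5] is the homogeneous case.

At $t=0$ the left lead is filled and all other sites are empty. Let $\mathbf C$ be the correlation matrix $\langle c_m^\dagger(t)c_{m'}(t)\rangle$ restricted to the lead sites $m,m'\ge x$, where $x\ge L$. The particles there form a determinantal process, with FCS [2]
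$$\chi(\lambda)=\det[\mathbf 1+(e^{i\lambda}-1)\mathbf C].$$
We write $\rho_x=\mathbf C_{xx}$ for the density and $N_x=\operatorname{Tr}\mathbf C$ for the mean number of particles at or beyond $x$. The positions in the right lead are $X_1>X_2>\cdots$, with $X_k=-\infty$ if it holds fewer than $k$ particles. Since $0\le\mathbf C\le1$,
$$1-e^{-N_x}\le\mathbb P(X_1\ge x)\le N_x. \tag{2}$$
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

We parametrize the complex energy by $z=-(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. The upper half-disc corresponds to the upper half-plane $\mathbb C_+$, and $\zeta=e^{iq}$ gives $z=-\cos q$. With $G=(h-z)^{-1}$, the transmission amplitude to site $x$ is
$$T_x(\zeta)=\tfrac12(\zeta^{-1}-\zeta)\,G_{x0}(z).$$
For the homogeneous chain, $T_x=\zeta^x$. In general, eliminating the leads shows that $G_{x,-j}=\zeta^{x-L+j}G_{L0}$ for $j\geq0$, and that the restriction of $G$ to $D$ is the inverse of
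$$h_D-z-\tfrac{\zeta}{2}\big(|0\rangle\langle0|+|L\rangle\langle L|\big). \tag{3}$$

Thus $T_x$ is rational. By (1) it is analytic in the disc, and it is $O(\zeta^x)$ at the origin because $G_{x0}=O(z^{-x-1})$. On the unit circle, let $\psi$ be the vector that (3) maps to $|0\rangle$. The imaginary part of the scalar product of this equation with $\psi$ gives $|\sin q|(|\psi_0|^2+|\psi_L|^2)\le2|\psi_0|$. Hence $|T_x|=|\psi_L\sin q|\le1$, and the maximum principle yields
$$|T_x(\zeta)|\le|\zeta|^x\qquad(|\zeta|\le1). \tag{4}$$

We discard the trivial case $T_x\equiv0$ and let $Z$ be the number of zeros of $T_x$ in $\mathbb C_+$, with multiplicity. By Cramer's rule they are zeros of a cofactor of (3). This cofactor is a sum over the self-avoiding paths $\mathcal P$ from $0$ to $L$, each contributing a constant times $\det(h_{D\setminus\mathcal P}-z)$. Every such determinant has degree at most $K$ and only real zeros. Therefore
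$$Z\le K,\qquad\text{and}\qquad Z=0\ \text{ if only one path joins the leads.} \tag{5}$$
The second case includes all inhomogeneous nearest-neighbour chains, and all trees of any size.

Our main result is the following.

**Theorem 1.** *For every device satisfying (1), every $t\ge0$ and every $x\ge L$,*
$$x\,\rho_x^3\le C\,(N_x+Z). \tag{6}$$

In the homogeneous chain at $x\approx t+(t/2)^{1/3}s$, the ratio $x\rho_x^3/N_x$ tends to $2K_{\rm Ai}(s,s)^3/\int_s^\infty K_{\rm Ai}(r,r)\,dr$, where $K_{\rm Ai}$ is the Airy kernel [5]. This approaches $3/\pi^2$ as $s\to-\infty$. The Airy front therefore saturates (6) up to a constant.

To prove the theorem, expand on the unit circle
$$\Theta(\zeta)=T_x(\zeta)\,e^{-izt}=\sum_{j\in\mathbb Z}\gamma_j\,\zeta^{-j}.$$
Writing $e^{-iht}$ as a contour integral of the resolvent gives $\langle x+l|e^{-iht}|{-j}\rangle=\gamma_{j+l}$ for $j\ge0$ and $x+l\ge L$. Consequently
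$$\rho_x=\rho[\Theta]:=\sum_{j\ge0}|\gamma_j|^2,\qquad N_x=N[\Theta]:=\sum_{j\ge0}(j+1)|\gamma_j|^2,$$
and $N_{x+l}=N[\zeta^l\Theta]$.

Let $\Pi$ project onto the powers $\zeta^{-j}$ with $j\ge0$. Then $\rho[\Theta]=\|\Pi\Theta\|_2^2$, and $N[\Theta]$ is the squared Hilbert–Schmidt norm of the Hankel operator $f\mapsto\Pi(\Theta f)$ on the Hardy space $H^2$. If $\beta$ is analytic in the disc with $|\beta|\le1$, then $\Pi(\beta\Theta)=\Pi(\beta\,\Pi\Theta)$, and multiplication by $\beta$ is a contraction of $H^2$. Thus
$$\rho[\beta\Theta]\le\rho[\Theta],\qquad N[\beta\Theta]\le N[\Theta]. \tag{7}$$
If $\beta$ is a finite Blaschke product, this multiplication is an isometry onto a subspace of codimension $\deg\beta$. For $|\Theta|\le1$ on the circle, it follows that
$$N[\Theta]\le N[\beta\Theta]+\deg\beta. \tag{8}$$
The first inequality in (7) is known in filter theory as Robinson's energy-delay theorem. These facts reduce the problem to amplitudes without zeros, for which we prove the following estimate.

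**Proposition.** *Let $n\geq1$. Let $T$ be rational, with $|T|\le|\zeta|^n$ in the disc and no zeros in the open upper half-disc. Put $\Theta=Te^{-izt}$ with $t\ge0$, and $N=N[\Theta]$. Then for $0<\eta\le1$,*
$$\sum_{j\in\mathbb Z}|\gamma_j|^2e^{-2|j|\eta}\le C\left[\Big(\frac Nn\Big)^{1/3}+\frac{e^{-cn\eta^3}}{\sqrt{n\eta}}+\frac1{\sqrt n}\right]. \tag{9}$$

*Proof of Theorem 1 from the Proposition.* Suppose first that $Z=0$, and take $n=x$. If $N\le n^{-1/2}$, then $\rho^3\le N^3\le N/n$. Otherwise choose $\eta=N^{-2/3}n^{-1/3}\le1$. The terms with $j>1/\eta$ contribute at most $\eta N=(N/n)^{1/3}$ to $\rho$. The remaining terms contribute at most $e^2$ times the left side of (9), and each term on its right side is at most $(N/n)^{1/3}$. This proves (6).

For general $Z$, write $T_x=\beta T$, where $\beta$ is the Blaschke product formed from the $Z$ zeros. Then $T$ satisfies the hypotheses of the Proposition. Apply the argument just given to $T$, and use (7) and (8). ∎

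The starting point for the Proposition is Bode's observation that, in the absence of zeros, the attenuation determines the phase [18]. Write $\Theta=e^{i\Phi}$ in $\mathbb C_+$, with $z=a+iy$ and $u=\operatorname{Im}\Phi=-\ln|\Theta|$. The function $-\ln|T|$ is positive and harmonic, and has only logarithmic singularities on the boundary and at infinity. Hence
$$\frac{u(z)}y=\int\frac{d\mu(E)}{|E-z|^2}-t,\qquad \Phi'(z)=\int\frac{d\mu(E)}{(E-z)^2}-t, \tag{10}$$
where $d\mu=u(E)\,dE/\pi\ge0$. In particular, $u/y$ decreases with $y$. The distance $n$ enters through the attenuation outside the band,
$$u(E)\ge n\operatorname{arccosh}|E|\qquad(|E|\ge1). \tag{11}$$

We measure the size of $\Phi$ near $z$ by
$$S=Q+y|\Phi'|+y^2|\Phi''|,\qquad Q=y^3\int\frac{d\mu(E)}{|E-z|^4}.$$
From (10) one finds
$$u=y\operatorname{Re}\Phi'+2Q. \tag{12}$$
Heuristically, a point with moderate $S$ marks an energy window of width $y$ whose particles arrive at about time $t$. Lemma 1 below shows that such a window matters only if it contributes to $N$. Lemma 2 limits the total width of a given number of windows.

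Fix $R=200$, and call $z=a+iy\in\mathbb C_+$ *interior* if $1-|a|>20Ry$. Associate with it the intervals
$$J(z)=[a-y,a+y],\qquad I(z)=[a-2Ry,a+2Ry].$$
Near a given point $z_0=a+iy$ we use the coordinate $v=(z-a)/y$. This sends $z_0$ to $i$ and preserves both $S$ and the form of (10). Let $\mathcal B$ be the box $|\operatorname{Re}v|\le R$, $0<\operatorname{Im}v\le R$.

Suppose that $S(z_0)\le M$. In the coordinate $v$,
$$\Phi(v)=\Phi(i)+\Phi'(i)(v-i)+\tfrac12\Phi''(i)(v-i)^2+(v-i)^3\int\frac{d\mu(E)}{(E-i)^3(E-v)}.$$
The measure $d\nu=d\mu/|E-i|^4$ has mass at most $M$, and $|u(i)|\le2M$ by (12). For $|v|\le3R$ this gives
$$|\Phi(v)-\operatorname{Re}\Phi(i)|\le CM+C\int\frac{d\nu(E)}{|E-v|}\le\frac{CM}{\operatorname{Im}v}.$$
Integration, Cauchy's estimate and the monotonicity of $u/\operatorname{Im}v$ now give, respectively, the following bounds in $\mathcal B$:
$$\iint_{\mathcal B}|\Phi-\operatorname{Re}\Phi(i)|\le CM,\qquad |\Phi'|\le\frac{CM}{(\operatorname{Im}v)^2},\qquad |\Theta|\le e^{C_1M\operatorname{Im}v}\ \ (\operatorname{Im}v\le1). \tag{13}$$

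Let $\Psi$ be the harmonic extension of $\Theta$ from the circle into the disc. Then $|\Psi|\le1$, and the left side of (9) is the mean of $|\Psi|^2$ over the circle $|\zeta|=e^{-\eta}$. We have $\Psi=g_0+\bar p$, where $g_0$ and $p=\sum_{j>0}\bar\gamma_j\zeta^j$ are analytic. By conformal invariance of the Dirichlet integral,
$$\iint_{\mathbb C_+}|p'(z)|^2\le\pi\sum_{j>0}j|\gamma_j|^2\le\pi N. \tag{14}$$

**Lemma 1.** *Let $z_0$ be interior, with $S(z_0)=M\ge10$. Suppose that the integral of $|p'|^2$ over the half-disc with diameter $I(z_0)$ is at most $\varepsilon^2\le1$. Then*
$$|\Psi(z_0)|\le CM^4\big(\varepsilon^{9/10}+e^{-cM}\big).$$

*Proof.* Work in the coordinate $v$. Put $g=g_0+\overline{p(i)}$ and $f=\Theta-g$. Both are analytic, and $g(i)=\Psi(z_0)$. On the real segment $[-R,R]$ we have $\Theta=\Psi$, so there $f=\overline{p-p(i)}$.

The mean value inequality gives $|p'|\le C\varepsilon/\operatorname{Im}v$ in $\mathcal B$, and Cauchy–Schwarz gives $\iint_{\mathcal B}|p'|\le C\varepsilon$. Integrating $p'$ from $i$, first horizontally and then vertically, we obtain
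$$|g|\le C(1+|\ln\operatorname{Im}v|)\ \text{ in }\mathcal B,\qquad \int_{-R}^R|f|\,dv\le C\varepsilon. \tag{15}$$

First we show that $f$ stays small slightly above the real axis. Let $|\operatorname{Re}v_0|\le R/2$ and $1/M\le\operatorname{Im}v_0\le3/M$. Apply Cauchy's formula on the rectangle $[-R,R]\times[0,1]$ to
$$f(v)\exp\big[i(C_1+2)M(v-v_0)-M(v-v_0)^2\big].$$
The exponential has modulus at most $C\exp[-(C_1+1)M\operatorname{Im}v-M(\operatorname{Re}(v-v_0))^2]$, and $|v-v_0|\ge1/M$ on the contour. By (13) and (15), the bottom side contributes at most $CM\varepsilon$ and the other three sides at most $CMe^{-M}$. Thus
$$|f(v_0)|\le CM\varepsilon_1,\qquad \varepsilon_1=\varepsilon+e^{-M}. \tag{16}$$

Next consider the analytic function
$$w=\Theta\,(g/\Theta)'=g'-i\Phi'g=-(f'-i\Phi'f)$$
in the half-disc $\mathcal D=\{|v-2i/M|<R/4,\ \operatorname{Im}v>2/M\}$. The expression in terms of $g$, together with (13), (15) and Cauchy's estimate, gives $|w|\le CM^4$ in $\mathcal D$. The expression in terms of $f$, together with (16), gives $|w|\le CM^4\varepsilon_1$ on the diameter. Seen from any point with $|v-i|\le3/4$, the arc of $\mathcal D$ has harmonic measure at most $\frac4\pi\arctan\frac2{50}<\frac1{10}$. Since $\ln|w|$ is subharmonic,
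$$|w|\le CM^4\varepsilon_1^{9/10}\qquad(|v-i|\le3/4). \tag{17}$$

By (13), all possible functions $\Phi'/M$ belong to one normal family in the interior of $\mathcal B$. Let $m_0$ be the maximum of $|\Phi'|/M$ on $|v-i|\le1/4$. Compactness and the identity theorem provide absolute constants $c_0\le1/11$ and $c_1$ with the following properties.

(a) If $m_0\le c_0$, then $|\Phi'|\le M/R$ on the rectangle $[-R/2,R/2]\times[1,R/2]$.

(b) If $m_0\ge c_0$, then $|\Phi'|\ge c_1M$ on some circle $|v-i|=r$ with $1/4\le r\le1/2$.

For (b), note that a nonzero limit function has only finitely many zeros in $|v-i|\le1/2$.

In case (a), Cauchy's estimate gives $|\Phi'(i)|+|\Phi''(i)|\le5c_0M$. Hence $Q\ge(1-5c_0)M$, and (12) gives $u(i)\ge M$. It follows that $u\ge0$ on the rectangle in (a), and also below it by monotonicity of $u/\operatorname{Im}v$. So $|\Theta|\le1$ and $|f|\le CM$ in $\mathcal D$. The harmonic measure argument, now applied to $f$, gives $|f(i)|\le CM\varepsilon_1^{9/10}$. The claim follows because $|g(i)|\le|f(i)|+e^{-M}$.

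In case (b), take any $v_1$ on the circle. Since $|\Phi''|\le CM$ for $|v-i|\le3/4$, there is a segment $[v_1,v_2]$ in this disc, of fixed positive length, along which $u$ decreases at a rate of at least $c_1M/2$. Thus $|\Theta|$ increases along the segment, and $|\Theta(v_1)/\Theta(v_2)|\le e^{-cM}$. From
$$g(v_1)=\frac{\Theta(v_1)}{\Theta(v_2)}\,g(v_2)-\int_{v_1}^{v_2}\frac{\Theta(v_1)}{\Theta(v)}\,w(v)\,dv$$
and (17) we get $|g(v_1)|\le Ce^{-cM}+CM^4\varepsilon_1^{9/10}$. The maximum principle gives the same bound for $g(i)$. ∎

The second lemma is a sum rule, and it is the source of the exponent $1/3$. For $Y\subset(-1,1)$, let $\ell(Y)=\int_YdE/\sqrt{1-E^2}$ be its length in the momentum variable.

**Lemma 2.** *Let $z_1,\dots,z_m$ be interior points with $S(z_j)\le M$ and with disjoint intervals $I(z_j)$. Then $Y=\bigcup_jJ(z_j)$ satisfies*
$$n\,\ell(Y)^3\le CMm .$$

*Proof.* We use the Ahlfors function of $Y$, familiar from the computation of the analytic capacity of a real set [19]:
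$$V(z)=\tanh\Big(\frac14\int_Y\frac{dE}{z-E}\Big).$$
The integral has imaginary part of modulus less than $\pi$, so $V$ is analytic off $Y$ and $|V|<1$. On $\mathbb R\setminus Y$ it is real, with $(V^3)'\le0$. At infinity, $(V^3)'=O(z^{-4})$ and $\Phi=O(z)$.

Write $z_j=a_j+iy_j$. By the first bound in (13), there is an upper semicircle $\Gamma_j$ centred at $a_j$, with radius between $2y_j$ and $3y_j$, such that
$$\int_{\Gamma_j}|\Phi-\operatorname{Re}\Phi(z_j)|\,|dz|\le CMy_j.$$
Its distance from $Y$ is at least $y_j$, so $|(V^3)'|\le1/y_j$ on it.

Integrate $(V^3)'\Phi$ along the real axis indented by these semicircles. The integral vanishes by Cauchy's theorem, the finitely many logarithmic singularities of $\Phi$ being integrable. Now take the imaginary part. The real constant $\operatorname{Re}\Phi(z_j)$ contributes nothing on $\Gamma_j$, because $V$ is real at both ends. Each semicircle therefore contributes at most $CM$ in modulus. On the real axis the integrand $(V^3)'u$ has a fixed sign. Keeping only $E>1$, using (11) and integrating by parts, we find
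$$CMm\ge-n\int_1^\infty(V^3)'\operatorname{arccosh}E\,dE=n\int_0^\infty V(\cosh\sigma)^3\,d\sigma. \tag{18}$$

For $0<\sigma\le2$, let $Y_\sigma$ be the set of $q\in[\sigma,2\sigma]\cap(0,\pi/2]$ with $\cos q\in Y$. On this set, $\sin q/(\cosh\sigma-\cos q)\ge c/\sigma$. Since $|Y_\sigma|\le\sigma$, we get $V(\cosh\sigma)\ge c|Y_\sigma|/\sigma$. Moreover,
$$\int_0^2|Y_\sigma|\,\frac{d\sigma}\sigma=\ell(Y\cap[0,1])\ln2.$$
Hölder's inequality and (18) give the claim for $Y\cap[0,1]$. The other half of $Y$ is treated in the same way, using $E<-1$. ∎

We apply Lemma 2 through the Vitali covering lemma. Any family of intervals $I(z)$ with interior $z$ contains a disjoint subfamily whose fivefold enlargements cover the whole family. For interior $z$, the $\ell$-lengths of $J(z)$ and of the enlarged $I(z)$ are both comparable to $y/\sqrt{1-a^2}$.

*Proof of the Proposition.* The left side of (9) is at most one, so we may assume that $n$ is large. For $n^{-1/4}\le\delta\le\delta_0$, put
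$$M=C_2\ln(1/\delta),\qquad \varepsilon=\delta^{5/4}.$$
Choose $C_2\ge2$ large and then $\delta_0$ small, so that $M\ge10$ and the bound in Lemma 1 is at most $\delta$.

We first dispose of the band edges. Suppose that $z\in\mathbb C_+$ is not interior, say with $a\ge0$, and put $a_*=\max(a,1)$. The interval $[a_*+y,a_*+2y]$ lies within distance $Cy$ of $z$, and $E-1\ge c|z-1|$ on it. By (11),
$$Q(z)\ge cn\operatorname{arccosh}(1+c|z-1|).$$
If $S(z)\le M$, this forces $|\zeta+1|\le CM/n$. Thus every point of $\mathbb C_+$ with $S\le M$ is either interior or lies in one of the two *edge discs* $|\zeta\pm1|\le n^{-1/2}$.

Call an interior point with $S=M$ *bad* if it violates the hypothesis on $p'$ in Lemma 1. By (14), there are at most $\pi N\delta^{-5/2}$ bad points with disjoint intervals $I(z)$. By Lemma 2 and the covering lemma, the intervals $J(z)$ of all bad points lie in a set of $\ell$-length at most $C(MN/n)^{1/3}\delta^{-5/6}$.

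Map this set to the upper semicircle, add the two arcs $|\zeta\pm1|\le2n^{-1/2}$, and let $\omega(\zeta)$ be the harmonic measure of the union in the disc. Then $\omega\ge c$ in the edge discs. Also $\omega\ge1/2$ at each bad point $z$, because $J(z)$ already has harmonic measure $1/2$ in the smaller domain $\mathbb C_+$.

Let $\Omega$ be the set of points of the open disc, outside the edge discs, for which either $\operatorname{Im}\zeta>0$ and $S>M$, or $\operatorname{Im}\zeta\le0$ and $|\zeta|<e^{-M/n}$. It is open, since points just above the real diameter are not interior. We claim that
$$|\Psi|\le\delta+C\omega\quad\text{in }\Omega. \tag{19}$$
As $|\Psi|-C\omega$ is subharmonic, it suffices to check the boundary of $\Omega$.

- In the edge discs and at bad points, (19) holds because $|\Psi|\le1$. At the other points with $S=M$, it follows from Lemma 1.
- At a boundary point on the upper semicircle, either $\Theta=0$, or $\Phi$ is analytic nearby and $S\to u/2$ by (12). In both cases $|\Psi|=|\Theta|\le e^{-2M}\le\delta$.
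- In the lower half-disc, $|\Theta|\le|\zeta|^n$. There $\Psi-\Theta$ is harmonic, bounded by $2$, and zero on the semicircle. The diameter has harmonic measure $\frac2\pi\arctan\frac{1-|\zeta|^2}{2|\operatorname{Im}\zeta|}$. On $|\zeta|=e^{-M/n}$, outside the edge discs, this gives $|\Psi|\le e^{-M}+CMn^{-1/2}\le\delta$.

This proves (19).

Next we estimate the part of the circle $\zeta=e^{iq-\eta}$ that lies outside both $\Omega$ and the edge discs. In the upper half it consists of interior points with $S\le M$, where $a=-\cos q\cosh\eta$ and $y=\sin q\sinh\eta$. Since $1-a^2\le\sin^2q$, we have $\ell(J(z))\ge c\eta$. The condition $|a|<1$ gives $|\tan q|>\sinh\eta$, which implies $-\cos q\in J(z)$.

For any nonempty finite family of these points with disjoint intervals $I(z)$, Lemma 2 therefore gives
$$n\,\ell(Y)^3\le CM\,\ell(Y)/\eta,\qquad \ell(Y)\ge c\eta.$$
By the covering lemma, the corresponding set of $q$ has measure at most $C\sqrt{M/(n\eta)}$, and it is empty unless $n\eta^3\le CM$. The lower half of the circle contributes only when $\eta\le M/n$, and then both statements hold trivially.

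Combining this with (19) and the mean value property of $\omega$, we obtain
$$\int\big(|\Psi(e^{iq-\eta})|-\delta\big)_+\,dq\le C\left[\Big(\frac{MN}n\Big)^{1/3}\delta^{-5/6}+\sqrt{\frac M{n\eta}}\;\mathbf 1_{\{n\eta^3\le CM\}}+\frac1{\sqrt n}\right]. \tag{20}$$
Finally,
$$|\Psi|^2\le\frac2{\sqrt n}+4\int_{n^{-1/4}}^1(|\Psi|-\delta)_+\,d\delta .$$
By monotonicity, the range $\delta>\delta_0$ contributes at most a constant times the range $[\delta_0/2,\delta_0]$. The first term in (20) is integrable at $\delta=0$, and the second is supported on $\delta\le e^{-cn\eta^3}$. Integrating (20) over $\delta$ gives (9). ∎

We now turn to the order statistics of the leading particles.

**Theorem 2.** *For every device satisfying (1), and all $t\ge0$, $x\ge L$ and $k\ge1$,*
$$\mathbb P(X_k=x)\le C\Big(\frac{k+Z}x\Big)^{1/3}. \tag{21}$$
*If moreover $Z=0$ and $\mathbb P(X_1\ge x)\ge1/2$, then for all $s\ge1$,*
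$$\mathbb P\big(X_1\ge x+s\,x^{1/3}\big)\ge e^{-Cs^{3/2}}-x^{-1/2}. \tag{22}$$

*Proof.* Assume $\rho_x>0$ and condition on site $x$ being occupied. The particles beyond $x$ are then determinantal, with kernel $\mathbf C'_{mm'}=\mathbf C_{mm'}-\mathbf C_{mx}\mathbf C_{xm'}/\rho_x$ [20]. Since $\mathbf C^2\le\mathbf C$, we have $\operatorname{Tr}\mathbf C'\ge N_x-1$. By Markov's inequality, the probability that there are at most $k-1$ such particles is bounded by
$$2^{k-1}\det(\mathbf 1-\mathbf C'/2)\le2^ke^{-N_x/2}.$$
Hence $\mathbb P(X_k=x)\le\rho_x\min(1,2^ke^{-N_x/2})$. Inserting (6) and maximizing over $N_x$ gives (21).

For (22), put $d=\lceil sx^{1/3}\rceil$ and $n=x+d$, and let $\gamma_j$ be the coefficients belonging to site $n$. By (2),
$$\tfrac12\le N_x=\sum_{j\ge-d}(j+d+1)|\gamma_j|^2\le2N_n+(2d+1)e^{2d\eta}\sum_j|\gamma_j|^2e^{-2|j|\eta}.$$
Take $\eta=C_3s^{1/2}n^{-1/3}$ with $C_3\ge1$. If $\eta\le1$, the Proposition gives
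$$\tfrac12\le2N_n+Cs\,e^{4C_3s^{3/2}}\Big(N_n^{1/3}+e^{-cC_3^3s^{3/2}}+n^{-1/6}\Big).$$
Fix $C_3$ so large that the middle term in the bracket contributes at most $1/4$. Then $N_n+n^{-1/2}\ge e^{-Cs^{3/2}}$, and (22) follows from (2). If $\eta>1$, then $s^{3/2}>x/C_3^3$, and the right side of (22) is negative for large enough $C$. ∎

Suppose that a window of $w$ lead sites, all at distance at least $x$, contains the rightmost particle with probability at least $1/2$. By (21) and (5),
$$w\ge c\Big(\frac x{1+Z}\Big)^{1/3}\ge c\Big(\frac x{1+K}\Big)^{1/3}. \tag{23}$$
For a single path, this is the width found in [5]. In the same case, (22) shows that as $x\to\infty$ the forward tail cannot decay with a larger exponent than the $3/2$ of the Tracy–Widom law. Furthermore, (6) with $Z=0$ gives
$$N_x^{2/3}-N_{x+1}^{2/3}\le\rho_xN_x^{-1/3}\le Cx^{-1/3}.$$
The mean count therefore needs at least $ck^{2/3}x^{1/3}$ sites to fall from $k\ge2$ at site $x$ to one. This is the order of the extent of the first $k$ steps in the staircase of [4,5].

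It remains to show that (23) can be attained. For bounded $K$ the homogeneous chain does so, and for larger $K$ one loop is enough.

**Theorem 3.** *For every $\epsilon>0$ there are constants $A_\epsilon$ and $K_\epsilon$ with the following property. Whenever $K_\epsilon\le K\le n$, there is a device satisfying (1), with real couplings, one loop and at most $K$ extra sites, and there is a time $t\in[n,3n/2]$, such that*
$$\mathbb P\big(|X_1-n|\le A_\epsilon(n/K)^{1/3}\big)\ge1-\epsilon .$$

*Proof.* The device is a tight-binding version of the all-pass lattice sections used for phase correction in electrical networks [18]. We first show that $T_x=\zeta^xB$ can be realized for every nonconstant finite Blaschke product $B$ with real coefficients.

Consider
$$\Sigma_B=-\frac{\zeta\,(1-B)}{2\,(1-\zeta^2B)}.$$
Since $B(1/\zeta)=1/B(\zeta)$, this function is invariant under $\zeta\to1/\zeta$. It is thus a rational function of $z$, and it vanishes at $z=\infty$. Its poles come from the solutions of $\zeta^2B=1$, which are simple and lie on the unit circle. Those at $\zeta=\pm1$ cancel against the numerator.

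Write $B(e^{iq})=e^{i\vartheta(q)}$, where $\vartheta'>0$. Then $\Sigma_B=-\sin(\vartheta/2)/[2\sin(q+\vartheta/2)]$, so the residues in the variable $z$ are $\sin^2q/(2+\vartheta')>0$. Every finitely supported positive measure is a multiple of the spectral measure of a finite Jacobi matrix. Hence $\Sigma_B$ is the self-energy of a real chain of at most $1+\frac12\deg B$ sites, attached at one end.

Take two such chains, with self-energies $\Sigma_{-B}$ and $\Sigma_B$. Attach the first to the even combination $(|0\rangle+|L\rangle)/\sqrt2$ and the second to the odd combination $(|0\rangle-|L\rangle)/\sqrt2$, with no direct bond between the leads. This graph has one loop, with $L=2$ and at most $\deg B+1$ extra sites. The Hamiltonian splits into an even and an odd half-infinite chain. At the end of the lead, their Green's functions are
$$G^\pm=\frac1{\Sigma_{\mp B}+1/(2\zeta)}=\frac{2(1\pm\zeta^2B)}{\zeta^{-1}-\zeta}.$$
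These have no poles in the disc. An eigenvector with energy outside the band would therefore vanish at the end of the lead, hence on the whole lead, and then everywhere by the three-term recurrence. So (1) holds. Since $G_{L0}=(G^+-G^-)/2$, we obtain $T_x=\zeta^xB$.

We now choose $B$ to cancel the dispersion in a momentum window of width $W\le1/2$ around $q=\pi/2$. Put
$$\Lambda=nW^3,\qquad t=n(1+2W^2),\qquad s=\lceil A/W\rceil,\qquad\Theta_0=\zeta^ne^{-izt}.$$
Here $A$ is large, and $\Lambda$ will be large depending on $A$. In particular $s\le n-2$, because $nW\ge4\Lambda$. Errors will be measured in the seminorm $\|\Theta\|=N[\zeta^{-s}\Theta]^{1/2}$, which also dominates $N[\zeta^s\Theta]^{1/2}$.

Introduce the real Blaschke product of degree two
$$b(\zeta)=-\frac{\zeta^2+r}{1+r\zeta^2},\qquad r=\frac{1-W}{1+W}.$$
At $q=\pm\pi/2+\kappa$ it equals $e^{i\theta}$, where $\tan(\theta/2)=\tan\kappa/W$.

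A power of $b$ of order $\Lambda$ delays the whole front. Indeed, on the circle $\zeta=ie^{i\kappa-W}$, with $|\kappa|\le\pi$ and $\xi=\kappa/W$, we have
$$\ln|\Theta_0|=-nW+t\cos\kappa\sinh W\le C\Lambda-c\Lambda\xi^2,$$
$$1-|b|^2=\frac{(1-r^2)(1-|\zeta|^4)}{|1+r\zeta^2|^2}\ge\frac c{1+\xi^2}.$$
For $d_1=\lceil C_4\Lambda\rceil$ with $C_4$ large, these imply $|b^{d_1}\Theta_0|\le e^{-\Lambda-c\Lambda\xi^2}$ on that circle. Parseval's identity there, combined with $j+s+1\le W^{-1}e^{2(j+s)W}$ for $j\ge-s$, gives
$$\|b^{d_1}\Theta_0\|\le Ce^{A-\Lambda}. \tag{24}$$
For large $\Lambda$, (7) and (8) then give, for every integer $l$,
$$\|b^l\Theta_0\|^2\le C(\Lambda+|l|). \tag{25}$$

Fix a smooth even function $\alpha(\theta)\not\equiv0$, supported in $|\theta|\le\pi/2$, with $0\le\alpha\le1/4$. On its support let $\kappa(\theta)=\arctan(W\tan\frac\theta2)$, so that $|\kappa|\le W$. The amplitude we aim for is
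$$F(\theta)=\alpha(\theta)e^{i\varphi(\theta)}=\sum_lF_le^{il\theta},\qquad\varphi=t\sin\kappa-n\kappa.$$
The coefficients $F_l$ are real because $\varphi$ is odd. On the support of $\alpha$ we have $t\cos\kappa-n\ge nW^2$ and $d\kappa/d\theta\ge W/2$, so $\varphi'\ge\Lambda/2$. Each derivative of $\varphi$ is $O(\Lambda)$, uniformly in $W$. Four integrations by parts give
$$|F_l|\le C(\Lambda+|l|)^{-4}\quad\text{for }l<0\text{ and for }l>d_2, \tag{26}$$
where $d_2=\lceil C_5\Lambda\rceil$ with $C_5$ large.

For large $\Lambda$, the real polynomial $f(b)=\sum_{l=0}^{d_2}F_lb^l$ therefore satisfies $|f|\le1/2$ for $|b|\le1$. We complete it to a Blaschke product by a standard formula from the proof of Carathéodory's approximation theorem [21]:
$$B=\frac{f(b)+b^{d_1+d_2}}{1+b^{d_1+d_2}f(1/b)}.$$
This function has real coefficients, is analytic in the disc and has modulus one on the circle. Its degree in $\zeta$ is $2(d_1+d_2)$. Moreover, $B-f(b)$ is $b^{d_1}$ times an analytic function bounded by $2$. From (7) and (24)–(26),
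$$\|B\Theta_0-F\Theta_0\|\le Ce^{A-\Lambda}+C\Lambda^{-5/2}.$$

On the lower semicircle, $F\Theta_0=(-i)^n\alpha\,e^{2it\sin\kappa}$. Two integrations by parts bound its coefficients $\gamma_j$ with $j\ge-n$ by $CW[W(n+|j|)]^{-2}$. This part therefore has seminorm at most $C/(nW)\le C/\Lambda$.

On the upper semicircle the phases cancel, and $F\Theta_0=i^n\alpha(\theta(\kappa))$ is a smooth bump of width $W$. Its coefficients satisfy
$$|\gamma_j|\le CW(1+W|j|)^{-2},\qquad\sum_j|\gamma_j|^2\ge cW.$$
For this bump, the sum $\sum_{j\ge s}(j-s+1)|\gamma_j|^2$ is at most $C/A^2$. The sum $\sum_{j\ge-s}(j+s+1)|\gamma_j|^2$ is at least $cA$ for large $A$. Once $\Lambda$ is large enough, the triangle inequality gives for the actual device
$$N_{n+s}\le C/A^2,\qquad N_{n-s}\ge cA.$$
By (2), $\mathbb P(|X_1-n|>s)\le C/A^2+e^{-cA}$, which is below $\epsilon$ for large $A$.

The device has at most $C_6\Lambda$ extra sites, where we may take $C_6\ge8$. Choosing $\Lambda=K/C_6$ ensures $W\le1/2$ and gives $s\le A_\epsilon(n/K)^{1/3}$. ∎

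We have thus found that the optimal width at distance $x$, among devices satisfying (1) with at most $K$ extra sites, is of order $(x/K)^{1/3}$ for $1\le K\le x$. With $K$ of order $x$, the rightmost particle can be confined with high probability to a bounded number of sites. The loop acts as a lens: it is designed for one distance, and the front comes into focus there at one time. Without a loop the order of the width cannot be reduced at all, however many sites are attached. For a single path, the exponent $1/3$ therefore does not rely on the cosine dispersion along the way. It follows from the attenuation (11) outside the band and the absence of complex transmission zeros.

Several questions remain. Our constants are far from optimal. The best constant in (6) for $Z=0$ is at least $3/\pi^2$, and we do not claim that the homogeneous chain attains it. The proof also uses the homogeneous leads and condition (1), so it says nothing about sites inside the device or about bound states outside the band.

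Finally, one may ask what replaces $Z$ when the particles interact inside the device. No one-particle amplitude then determines the FCS, and different many-body histories can interfere even along a single path. It would be interesting to know whether this can play the role of the loop.
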